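# Learning from Isolated Observations: The Limits of Censored Linear Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a censored linear dynamical system, the state is recorded only when it lies in an observable set. Plevrakis (2021) learns such systems in polynomial time from pairs of consecutive observations, assuming that an observed state is often followed by another one. That paper asks whether the isolated observations, which its algorithm discards, can be used. It also asks whether efficient learning survives when individual coordinates are censored.

We show that, in the worst case, both answers are negative unless NP = RP. For the first question there is a sharp threshold. If more than half of the states are observed, the assumption on consecutive observations can be dropped. For every fraction below one half, learning is NP-hard. This holds for a fixed halfspace, for constant relative error, and for systems that polynomially many observations distinguish from *every* other stable system. Under coordinate-level censoring, it is NP-hard to find any system that fits the data, even when each coordinate is observed 99% of the time.

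The proofs rest on one construction, which encodes linear constraints on an orthogonal matrix in the pair $(A^2,AA^\top)$. It also shows that the systems consistent with isolated observations can form any real projective variety, and that an identifiable system can require doubly exponentially many observations.

## 1 Introduction

A censored linear dynamical system (LDS) consists of states and observable sets,
$$x_{t+1}=A_*x_t+w_t,\qquad w_t\overset{iid}{\sim}\mathcal N(0,I),\qquad \mathcal S_t\subseteq\mathbb R^d .$$
The learner has a membership oracle for each $\mathcal S_t$, sees $x_t$ exactly when $x_t\in\mathcal S_t$, and wants to estimate $A_*$. Plevrakis (2021) gave an efficient algorithm under three assumptions, which we recall informally.

**Assumption 1:** $A_*$ is stable and diagonalizable.

**Assumption 2:** At least a $\beta$-fraction of the states is observed.

**Assumption 3:** After all but a few observed states, the next state is observed with conditional probability at least $\alpha$.

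The third assumption supplies observed pairs $(x_t,x_{t+1})$, and the algorithm uses no other data. Without it, $A_*$ need not be identifiable: at even times, $\mathrm{diag}(a,b)$ and $\mathrm{diag}(a,-b)$ look the same. One could hope that identifiability is the only issue, so that an efficient algorithm finds $A_*$ whenever the data determine it. We show that no such algorithm exists unless NP = RP.

### Our Contributions

**A threshold at one half.** For every $\beta<1/2$, we construct systems censored by a fixed halfspace that are statistically easy and NP-hard to learn (Theorem 1). For every $\beta>1/2$, a convex program learns $A_*$ without Assumption 3, for arbitrary observable sets (Theorem 2).

**Universality.** When every second state is observed, the systems that explain the data can form, up to sign, any real projective variety. As a consequence, identifiable systems can have estimation rates slower than any prescribed power of $T$ (Theorem 3).

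**Coordinate-level censoring.** We transfer the hardness to ReLU observations, and to sensors that saturate less than 1% of the time (Theorem 4).

**Technical contributions and insights.** Observations two steps apart reveal exactly $A_*^2$ and $A_*A_*^\top$. We build a pair $(M,P)$ for which the equations $A^2=M$, $AA^\top=P$ force $A$ to contain many copies of one unknown orthogonal matrix. A nilpotent block then imposes linear constraints on that matrix. The encoding amplifies errors only polynomially, so it survives sampling noise. One extra coordinate, whose sign alternates, makes a fixed halfspace hide all short odd lags.

### 1.1 Further Related Work

**Subsampled and missing data.** Identifiability is a classical difficulty for subsampled autoregressions. Gong et al. (2015) and Tank et al. (2017) restore it using non-Gaussian noise, and Anderson et al. (2016) prove generic identifiability for mixed-frequency data. Finite-sample guarantees are known when entries are missing at random (Jalali and Willett, 2018; Dalle and De Castro, 2021; Ruwanpathirana et al., 2026). In those models, consecutive entries are seen together.

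**Hardness.** The closest results that we know concern Markov chains and quantum channels. It is NP-hard to decide whether they have a generator (Cubitt et al., 2012) or a square root of the same type (Bausch and Cubitt, 2016). We borrow from these works the idea of encoding Boolean variables in the choice of a branch. Tsiamis and Pappas (2021) prove statistical hardness for uncensored systems with degenerate noise. Our universality statement is in the spirit of Mnëv (1988).

**Censored and truncated statistics.** Our comparison of two Gaussians on a common set follows the anti-concentration method of Daskalakis et al. (2018). Wu et al. (2019) learn rectified Gaussians from independent samples.

## 2 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $d_{TV}$ for total variation distance. A matrix is *stable* if its spectral radius $\rho(A)$ is less than one. Its stationary covariance is then $\Gamma(A)=\sum_{j\ge0}A^j(A^j)^\top\succeq I$, and
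$$\Gamma(A)=A^2\,\Gamma(A)\,(A^2)^\top+AA^\top+I. \tag{1}$$
A *reflection* is a symmetric orthogonal matrix. The standard normal distribution function is $\Phi$.

Our reductions have a size parameter $n$, which we take sufficiently large. A quantity is *negligible* if it is at most $\mathrm{poly}(n,T)e^{-\Omega(n)}$. Constants in the hardness proofs may depend on the fixed parameters $\beta$ and $b$ below. Algorithms read real inputs to polynomially many bits. To this precision, Gaussians with rational parameters can be sampled efficiently with negligible error.

## 3 Isolated Observations: Model, and Main Theorems

Trajectories start at $x_0=0$. The noise $w_t$ is independent of $x_0,\dots,x_t$ and $\mathcal S_1,\dots,\mathcal S_{t+1}$. Let $\mathcal O=\{t\in[T]:x_t\in\mathcal S_t\}$. Assumption 2 says that $|\mathcal O|\ge\beta T$ with probability $1-o(1)$.

For a stable $A$ and a time-invariant censoring rule, let $\mathcal W(A)$ be the law of three consecutive censored observations of the stationary process.

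**Theorem 1.** *Fix $\beta<1/2$. There is a family of rational matrices $A_*\in\mathbb R^{d\times d}$, each with a fixed known halfspace $\mathcal S_t=\mathcal S$, such that:*

*(a) $\|A_*\|\le4$, $\ 1/(1-\rho(A_*))\le d$, $\ \|\Gamma(A_*)\|=O(d)$, and Assumption 2 holds.*

*(b) Every stable $A\in\mathbb R^{d\times d}$, in the family or not, satisfies*
$$\min\{1,\|A-A_*\|\}\le \mathrm{poly}(d)\cdot d_{TV}(\mathcal W(A),\mathcal W(A_*)).$$

*(c) Unless NP = RP, no $\mathrm{poly}(d)$-time algorithm achieves $\|\widehat A-A_*\|_F\le\sqrt d/500$ with probability $2/3$ on every member of the family.*

**Remark 3.1.** By (b) and (c), it is also hard to output any stable system that fits three consecutive observations to inverse-polynomial accuracy. The Gramian norm used by Plevrakis (2021) dominates the Frobenius norm, so (c) applies to that norm too.

**Remark 3.2.** Our matrices have Jordan blocks of size two. A negligible perturbation makes them diagonalizable, with an eigenvector matrix $U$ satisfying $\log\mathrm{cond}(U)=O(d)$ (Appendix C.3). The bounds of Plevrakis (2021) are polylogarithmic in $\mathrm{cond}(U)$, so they would be polynomial for these systems if Assumption 3 could be removed.

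The constant $1/2$ is optimal.

**Theorem 2.** *Let $\beta>1/2$ and $\epsilon\in(0,1)$. Let $G\ge2$ be a known bound on $\|A_*\|_F$ and on every $\mathbb E\|x_t\|$. For arbitrary observable sets and $T\ge\mathrm{poly}\big(d,\frac1{2\beta-1},\frac1\epsilon,\log G\big)$, a polynomial-time algorithm with one membership query per step satisfies*
$$\Pr\big[\,|\mathcal O|\ge\beta T\ \text{ and }\ \|\widehat A-A_*\|_F>\epsilon\,\big]\le0.01 .$$

The next theorem concerns the simplest censoring pattern at the threshold.

**Theorem 3.** *Suppose that exactly the even times are observed.*

*(a) Let $Q_1,\dots,Q_K$ be nonzero symmetric $n\times n$ matrices such that $\mathcal Z=\{xx^\top:\|x\|=1,\ x^\top Q_jx=0\ \forall j\}$ is nonempty. There are $d\le\mathrm{poly}(n,K)$, an injective affine map $\Psi$ into $\mathbb R^{d\times d}$, and a law of observations that is induced by precisely the matrices in the disjoint union $\Psi(\mathcal Z)\cup-\Psi(\mathcal Z)$. These matrices have norm at most $1/2$.*

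*(b) For every $k\ge1$, there is an $A_*$ of dimension $O(k^2)$ and norm at most $1/2$ that is identifiable up to sign and has the following property. For every $T$, some $A_T$ of norm at most $1/2$ satisfies*
$$\min_\pm\|A_T\pm A_*\|\ge \tfrac1{288}\,T^{-1/2^{k+1}},$$
*while the laws of the observations up to time $T$ under $A_T$ and $A_*$ are within $1/4$ in total variation.*

Every real projective variety is isomorphic to an intersection of quadrics, by the Veronese embedding. Thus (a) covers all nonempty ones. In (b), constant accuracy requires $2^{2^{\Omega(\sqrt d)}}$ steps.

Under *coordinate-level censoring*, the learner sees $\max\{x_{t,i},-b\sigma_i\}$ for every $t$ and $i$. Here $\sigma_i$ is a known upper bound on the standard deviation of coordinate $i$. The case $b=0$ is the ReLU. For $b=3$, each coordinate is uncensored with probability above 99%.

**Theorem 4.** *Fix an integer $b\ge0$. There are a polynomial $q$ and a family of stable systems under coordinate-level censoring, with rational entries of bit-length at most $d$ and $1/(1-\rho(A_*))\le d$, for which the following holds. Unless NP = RP, no $\mathrm{poly}(d)$-time algorithm outputs, with probability $2/3$ on every member, a stable $\widehat A$ with $d_{TV}(\mathcal W(\widehat A),\mathcal W(A_*))\le1/q(d)$.*

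**Remark 3.3.** These systems have exponentially large entries, and some such feature is needed. For the ReLU, apply the covariance estimator of Wu et al. (2019) to widely spaced pairs $(x_t,x_{t+1})$. This learns $A_*$ in time polynomial in $d$ and $\|\Gamma(A_*)\|$. Theorem 4 rules out a polylogarithmic dependence on the scale, such as the one in Theorem 2.

In Theorems 1 and 4, the obstacle is purely computational.

**Proposition 3.1.** *Let $\delta\ge1/\mathrm{poly}(d)$. On both families, an exponential-time estimator that knows only $d$ and the censoring rule achieves $d_{TV}(\mathcal W(\widehat A),\mathcal W(A_*))\le\delta$ with probability $0.99$, from $\mathrm{poly}(d)/\delta^2$ steps.*

We prove Theorems 1 and 3 in the main text. Theorem 2, Theorem 4 and Proposition 3.1 are proved in Appendices A, B and C.2.

## 4 Square Roots with a Prescribed Gram Matrix

Given $x_t$, the state $x_{t+2}$ has law $\mathcal N(A^2x_t,\ I+AA^\top)$. We therefore study the equations
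$$A^2=M,\qquad AA^\top=P. \tag{2}$$

### 4.1 Existing Techniques and their Limitations

Any non-identifiable model has an artificial hard subfamily. One writes a formula into the identifiable parameters and its satisfying assignment into the others. This says nothing about the difficulty of fitting data, and Theorem 1(b) excludes it.

The hardness of stochastic square roots comes from entrywise nonnegativity, which an LDS does not have. We need (2) itself to enforce every constraint, among all real matrices and in the presence of noise.

### 4.2 Our Approach

**Definition 4.1.** A *constraint of width $r$* is a linear form $\ell(X)=\sum_{i=1}^ru_i^\top Xv_i$ on $\mathbb R^{n\times n}$, where the stacked vectors $(u_i)_i$ and $(v_i)_i$ have norms in $[1/4,1]$.

By the singular value decomposition, any nonzero form $\langle C,X\rangle$, divided by the nuclear norm of $C$, is a constraint of width $\mathrm{rank}(C)$.

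Take constraints $\ell_1,\dots,\ell_K$ of total width $m$. Place their stacked vectors on disjoint groups of blocks of $(\mathbb R^n)^m$, obtaining $\mathbf u_j,\mathbf v_j\in\mathbb R^{mn}$. Let $F=\sum_j\mathbf v_j\mathbf u_j^\top$, and write $\mathbf X=I_m\otimes X$. Since the groups are disjoint, $\|F\|\le1$ and
$$F\mathbf XF=\sum_j\ell_j(X)\,\mathbf v_j\mathbf u_j^\top,\qquad \tfrac1{16}\max_j|\ell_j(X)|\le\|F\mathbf XF\|\le\max_j|\ell_j(X)|. \tag{3}$$

Let $\lambda_i=\frac{m+i}{2m}$ for $i\in[m]$, and $\Lambda=\mathrm{diag}(\lambda_i)\otimes I_n$. Let $J$ be the orthogonal projection $(\frac1m\mathbf 1\mathbf 1^\top)\otimes I_n$. In dimension $D=2mn$, define
$$V=\begin{pmatrix}I+J&0\\ I-J/2&I\end{pmatrix},\qquad B(X)=\begin{pmatrix}\Lambda\mathbf X&0\\0&F\mathbf X\end{pmatrix},\qquad A(X)=\tfrac1{12}V^{-1}B(X)V .$$
Restricting to the two eigenspaces of $J$ shows that $\|V\|\le3$ and $\|V^{-1}\|\le2$. We chose $V$ so that
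$$VV^\top=\begin{pmatrix}I+3J&I\\I&*\end{pmatrix}. \tag{4}$$
Finally, set
$$M=\tfrac1{144}V^{-1}\mathrm{diag}(\Lambda^2,0)V,\qquad P=A(I)A(I)^\top .$$
Both matrices are computed from the constraints, without solving them.

**Lemma 4.1.** *For all reflections $X$ and $X'$, we have $\|A(X)\|\le1/2$, $\ A(X)A(X)^\top=P$, and $\|A(X)-A(X')\|\ge\|X-X'\|/144$. The matrix $A(X)^2-M$ has norm at most $\max_j|\ell_j(X)|$, and its rank is the number of $j$ with $\ell_j(X)\ne0$.*

*Proof.* The first bound follows from $\|B(X)\|\le1$. The orthogonal matrix $I_{2m}\otimes X$ commutes with $V$, so $A(X)=A(I)(I_{2m}\otimes X)$ and $A(X)A(X)^\top=P$. Next,
$$\tfrac12\|X-X'\|\le\|B(X)-B(X')\|\le72\,\|A(X)-A(X')\| .$$
Lastly, $B(X)^2=\mathrm{diag}(\Lambda^2,F\mathbf XF\mathbf X)$, and we apply (3). ∎

So every reflection that satisfies the constraints solves (2). The next lemma says that there are no other solutions, even approximately.

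**Lemma 4.2 (Rigidity).** *Let $A\in\mathbb R^{D\times D}$ satisfy $\|A^2-M\|\le\eta$ and $\|AA^\top-P\|\le\eta$, where $\eta\le1$. Then there is a reflection $X$ for which $\|A-A(X)\|$ and all $|\ell_j(X)|$ are at most $\mathrm{poly}(D)\,\eta$.*

*Proof.* Write $\approx$ for equality up to $\mathrm{poly}(D)\eta$ in norm. We have $\|A\|^2\le\|P\|+1$, so $B=12VAV^{-1}$ has bounded norm. The hypotheses become
$$B^2\approx\mathrm{diag}(\Lambda^2,0),\qquad B\,VV^\top B^\top\approx B(I)\,VV^\top B(I)^\top. \tag{5}$$

*Block structure.* The matrix $B$ commutes with $B^2$, so it approximately commutes with $\mathrm{diag}(\Lambda^2,0)$. The numbers $\lambda_1^2,\dots,\lambda_m^2,0$ are at least $1/(4m)$ apart. Hence the blocks of $B$ between different eigenspaces are $\approx0$. That is,
$$B\approx\mathrm{diag}(\lambda_1X_1,\dots,\lambda_mX_m,N),\qquad X_i^2\approx I,\qquad N^2\approx0 .$$

*The copies agree.* By (4), for $i,j\le m$, block $(i,j)$ of $VV^\top$ is the identity times a scalar that is at least $3/m$. The second relation in (5) thus gives $X_iX_j^\top\approx I$. In particular $X_1^\top X_1\approx I$, because it has the same eigenvalues as $X_1X_1^\top$. It follows that
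$$X_j\approx X_jX_1^\top X_1\approx X_1,\qquad X_1^\top\approx X_1^\top X_1^2\approx X_1 .$$
The symmetric part of $X_1$ therefore has square $\approx I$. Rounding its eigenvalues to $\pm1$ gives a reflection $X$ with $X_j\approx X$ for all $j$.

*The constraints hold.* The lower-left block of $VV^\top$ is $I$, so (5) gives $N\mathbf X\Lambda\approx F\Lambda$. Hence $N\approx F\mathbf X$, and so $A\approx A(X)$. Now $N^2\approx0$ gives $F\mathbf XF\approx0$, and (3) finishes the proof. ∎

### 4.3 Encoding a Circuit

We use the theorem of Valiant and Vazirani (1986) in this form: if a randomized polynomial-time algorithm finds, with constant probability, the satisfying input of every Boolean circuit that has exactly one, then NP = RP.

Take such a circuit, with AND and NOT gates. Assign a diagonal entry of $X$ to every wire, and reserve $X_{11}$ to represent "true". Impose the following equations.

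- $X_{ab}=0$ for all $a<b$.
- $X_{aa}+X_{cc}=0$ for each gate $c=\neg a$.
- $X_{aa}+X_{bb}-2X_{cc}-X_{rr}-X_{11}=0$ for each gate $c=a\wedge b$, where $r$ is a new index.
- $X_{oo}-X_{11}=0$ for the output wire $o$.

If all diagonal entries are signs and $X_{11}=1$, the third equation forces $c=a\wedge b$ and determines $X_{rr}$.

We also *mark* one input wire. We double the number of indices, and constrain every new diagonal entry to equal that of the marked wire. Let $n$ be the final number of indices; the first group of equations applies to all of them.

After division by 16, each equation is a constraint of width at most five: take $v_i$ to be a basis vector divided by 4, and $u_i$ a basis vector times the coefficient divided by 4. Thus $n^2\le D\le\mathrm{poly}(n)$.

The reflections that satisfy all constraints are $\pm X_*$, where $X_*$ is the diagonal sign matrix with $(X_*)_{11}=1$ that encodes the satisfying input. We call $A_0=A(X_*)$ the *payload*. It satisfies (2).

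**Corollary 4.1.** *For these constraints, the hypotheses of Lemma 4.2 imply $\min_\pm\|A\pm A_0\|\le\mathrm{poly}(n)\,\eta$.*

*Proof.* The reflection $X$ from Lemma 4.2 has off-diagonal entries $\approx0$, so $X\approx Y$ for a diagonal sign matrix $Y$. Each $\ell_j(Y)$ is $\approx0$ and is a multiple of $1/16$. If $\eta$ is below a suitable inverse polynomial, these values vanish and $Y=\pm X_*$. Otherwise the bound is trivial, since $\|A\|\le2$. ∎

## 5 Proof of Theorem 3

**Universality.** The law of $(x_2,x_4,\dots)$ determines, and is determined by, the pair $(A^2,AA^\top)$. We use reflections $X$ of size $n+1$, with lower-right $n\times n$ block $Y$. Impose
$$X_{1a}=0\ \ (a>1),\qquad \mathrm{tr}\,Y=(n-2)X_{11},\qquad \langle Q_j,\,X_{11}I-Y\rangle=0\ \ (j\le K),$$
each divided by its nuclear norm.

The first two conditions say that $X=\pm\mathrm{diag}(1,I-2xx^\top)$ for a unit vector $x$. The third then says that $x^\top Q_jx=0$. Let $\Psi(Z)=A(\mathrm{diag}(1,I-2Z))$. The map $X\mapsto A(X)$ is linear and injective. Part (a) now follows from Lemma 4.1, and from Lemma 4.2 with $\eta=0$.

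**Slow rates.** We use the classical repeated-squaring system in the variables $y_0,\dots,y_k$:
$$y_0y_{j+1}=y_j^2\quad(1\le j<k),\qquad y_k^2=0 .$$
Reading it backwards gives $y_k=\dots=y_1=0$. So $\mathcal Z$ is a single point, and its image $A_*$ under $\Psi$ is identifiable up to sign. The total width is $O(k)$, so the dimension is $O(k^2)$.

Let $\theta=\frac12T^{-1/2^{k+1}}$, and let $y$ be the unit vector proportional to $(1,\theta,\theta^2,\theta^4,\dots,\theta^{2^{k-1}})$. Put $A_T=\Psi(yy^\top)$. The corresponding reflection is at distance at least $2\theta/\sqrt{1+\theta^2}\ge\theta$ from both exact solutions. By Lemma 4.1, $\|A_T\pm A_*\|\ge\theta/144$.

Only the last constraint is violated, and its value is $y_k^2\le\theta^{2^k}$. Thus $A_T^2-A_*^2$ has rank one and norm at most $\theta^{2^k}$. The two-step noise covariance is $I+P$ in both systems, and all state covariances are at most $\frac43I$. By the chain rule, the KL divergence between the two laws is at most
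$$\frac T2\cdot\frac12\cdot\frac43\,\theta^{2^{k+1}}\le\frac1{48}.$$
Pinsker's inequality gives (b). ∎

## 6 The Clock and Proof of Theorem 1

### 6.1 The Clock

Let $\gamma=1-1/n^2$. The *clock* is the scalar process $s_{t+1}=-\gamma s_t+\xi_t$, with standard Gaussian noise and $s_0=0$. Its stationary variance lies in $[n^2/2,n^2]$, and $\mathrm{Var}(s_t)\le\min\{t,n^2\}$.

For odd $k\le n$, we have $\mathrm{Var}(s_t+s_{t+k})\le(1-\gamma^k)^2n^2+k\le2k$. So for any constant $c>0$,
$$\Pr[s_t\ge cn,\ s_{t+k}\ge cn]\le e^{-c^2n}. \tag{6}$$
The same bound holds for the stationary clock.

Call a set of times *safe* if no two of its elements differ by an odd number that is at most $n$.

**Lemma 6.1.** *(i) The set $\mathcal T_c=\{0\}\cup\{t\le T:s_t\ge cn\}$ is safe, except with negligible probability.*

*(ii) Let $p_{t+1}=A_0p_t+w_t$ with $p_0=0$. Suppose we are given $M$, $P$, a safe subset of $\{0,\dots,T+1\}$ independent of $p$, and the value of $p$ at its first element. Then we can sample $p$ at its other elements in polynomial time, with negligible error in the joint law.*

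*Proof.* For (i), take a union bound, using (6) and $\Pr[s_t\ge cn]\le e^{-c^2n/2}$ for $t\le n$.

For (ii), let $t$ and $t+k$ be successive elements. Given $p_t$, the vector $p_{t+k}$ is Gaussian with mean $A_0^kp_t$ and covariance $\sum_{j<k}A_0^j(A_0^j)^\top\succeq I$. The term $j=2i$ of this sum is $M^i(M^i)^\top$, and the term $j=2i+1$ is $M^iP(M^i)^\top$. So we can compute the covariance.

If $k$ is even, the mean is $M^{k/2}p_t$. If $k$ is odd, then $k>n$, and we use mean zero. The expected cost in total variation is at most $2^{-n}\,\mathbb E\|p_t\|\le2^{1-n}\sqrt D$. Summing over the steps proves the claim. ∎

### 6.2 The System

Let $e=V^{-1}e_1$, where $e_1$ is the first basis vector of $\mathbb R^D$, and let $\lambda=\lambda_1/12$. Since $(X_*)_{11}=1$, we have $A_0e=\lambda e$. Neither $e$ nor $\lambda$ depends on the satisfying input, and $\frac13\le\|e\|\le2$. In dimension $d=D+1$, define
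$$A_*=\begin{pmatrix}-\gamma&0\\(\gamma+\lambda)e&A_0\end{pmatrix}=W^{-1}\begin{pmatrix}-\gamma&0\\0&A_0\end{pmatrix}W,\qquad W=\begin{pmatrix}1&0\\e&I\end{pmatrix}.$$
The first coordinate of the state is the clock. Its coupling to the payload will remove the sign ambiguity in Corollary 4.1.

Fix a rational $c$ with $0<c<\min\{\frac14,\frac12-\beta\}$. Let $\mathcal S$ be the halfspace on which the clock is at least $cn$.

**Proof of (a).** We have $\|A_*\|\le1+(\gamma+\lambda)\|e\|\le4$ and $1/(1-\rho(A_*))=n^2\le d$. Since $\|W\|,\|W^{-1}\|\le3$, we have $\|A_*^k\|\le9\gamma^k$, and so $\|\Gamma(A_*)\|=O(n^2)$. The stationary mass of $\mathcal S$ is at least $\Phi(-\sqrt2c)\ge\frac12-c$, which exceeds both $\beta$ and $1/4$. Assumption 2 follows from the ergodic theorem.

### 6.3 The Data Determine the System

We use the following claim, proved in Appendix C.1.

**Claim 6.2.** *There is an absolute constant $C$ with the following property. Let $\pi,\pi'$ be the densities of nondegenerate Gaussians $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma')$. If $\int_E\pi\ge\alpha$ and $\int_E|\pi-\pi'|\le\eta\le\alpha^3/C$, then $\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|\le C\eta/\alpha^3$.*

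We also use Slepian's inequality: jointly Gaussian $Y,Y'$ with nonnegative covariance satisfy $\Pr[Y\ge a,Y'\ge a]\ge\Pr[Y\ge a]\Pr[Y'\ge a]$.

**Proof of (b).** Let $\eta=d_{TV}(\mathcal W(A),\mathcal W(A_*))$. We may assume that $\eta$ is below a suitable inverse polynomial. Write $\approx$ for equality up to $\mathrm{poly}(n)\eta$.

For the stationary process of $A_*$, both $x_0$ and $x_2$ are observed with probability at least $1/16$, by Slepian's inequality. Claim 6.2, applied to $(x_0,x_2)$ on $\mathcal S\times\mathcal S$, gives
$$\Gamma(A)\approx\Gamma(A_*),\qquad A^2\Gamma(A)\approx A_*^2\Gamma(A_*).$$
Both stationary covariances dominate $I$, so $A^2\approx A_*^2$. By (1), $AA^\top\approx A_*A_*^\top$. In particular, $\|A\|$ is bounded.

The matrix $WAW^{-1}$ approximately commutes with $\mathrm{diag}(\gamma^2,M)$. Since $\|M\|\le\frac14$ and $\gamma^2\ge\frac12$, its off-diagonal blocks are $\approx0$. Its first entry has square $\approx\gamma^2$. So there are a sign $\kappa$ and a matrix $A'$ with
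$$\kappa\,WAW^{-1}\approx\mathrm{diag}(-\gamma,A'),\qquad A'^2\approx M .$$
Now multiply $AA^\top\approx A_*A_*^\top$ by $W$ on the left and $W^\top$ on the right, and use
$$WW^\top=\begin{pmatrix}1&e^\top\\e&I+ee^\top\end{pmatrix}.$$
The lower-left block gives $A'e\approx\lambda e$. The lower-right block then gives $A'A'^\top\approx P$. By Corollary 4.1, $A'\approx\pm A_0$. The minus sign contradicts $A'e\approx\lambda e$, because $\|\lambda e\|\ge1/72$. Thus $A\approx\kappa A_*$.

Suppose that $\kappa=-1$. Under $A$, the lag-one covariance of the first coordinate is
$$(A\Gamma(A))_{11}\approx\gamma\,\Gamma(A_*)_{11}>0 .$$
Two consecutive states are then both observed with probability at least $(\frac14-\eta)^2$. Under $A_*$, this probability is at most $e^{-c^2n}$, by (6). This contradicts the definition of $\eta$, so $\kappa=1$. ∎

### 6.4 The Reduction

**Proof of (c).** We first simulate the censored trajectory from the circuit alone. By linearity,
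$$x_t=(s_t,\ p_t+f_te),\qquad f_{t+1}=\lambda f_t+(\gamma+\lambda)s_t,\qquad f_0=0,$$
where $p$ is a payload trajectory independent of the clock. We sample the clock, compute $f$, and sample $p$ on $\mathcal T_c$ by Lemma 6.1. For polynomial $T$, the error is negligible.

Run the learner on this data, and let $\widehat A_0$ be the lower-right block of its output. If the learner succeeds, then
$$\|12V\widehat A_0V^{-1}-B(X_*)\|_F^2\le(72/500)^2\,d .$$
At least $mn/2=D/4$ diagonal entries of $B(X_*)$, in known positions, equal the sign of the marked wire times a number that is at least $1/2$. Each one estimated with the wrong sign contributes at least $1/4$ to the squared error. So there are at most $4(72/500)^2d<D/10$ such entries, and a majority vote recovers the marked bit.

We amplify the success probability by repetition, and mark each input wire in turn. This finds the satisfying input, so NP = RP. ∎

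## 7 Conclusion and Future Work

Assumption 3 is unnecessary when more than half of the states are observed. Below one half, it cannot be replaced by identifiability, even in the quantitative form of Theorem 1(b), unless NP = RP. We leave the following questions open.

- Our constraints live in a nilpotent, or nearly nilpotent, block. Is halfspace censoring tractable for identifiable systems when $\mathrm{cond}(U)$ is polynomial?
- Our instances are worst-case. Can isolated observations be used efficiently for arbitrary observable sets after a random perturbation of $A_*$?
- Theorem 4 uses one-sided saturation. Does it extend to sensors that saturate symmetrically on both sides?

## A Proof of Theorem 2

When $\beta>1/2$, counting gives many observed pairs. However, a constant fraction of the steps may still have tiny survival probability, so the theorem of Plevrakis (2021) does not apply. We instead use conditional noise-contrastive estimation (Ceylan and Gutmann, 2018), with the standard Hellinger analysis of maximum likelihood (e.g., Zhang, 2006).

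**The algorithm.** Let $\kappa=2\beta-1$, $\alpha=\kappa/4$ and $r=\alpha^2/(16\sqrt d)$. Draw independent vectors $g_t\sim\mathcal N(0,r^2I)$. Call $t$ *used* if $x_t\in\mathcal S_t$ and both $x_{t+1}$ and $x_{t+1}+g_t$ lie in $\mathcal S_{t+1}$. Define $\varsigma(z)=1/(1+e^{-z})$ and
$$\psi_t(A)=\tfrac12\|x_{t+1}+g_t-Ax_t\|^2-\tfrac12\|x_{t+1}-Ax_t\|^2,\qquad \mathcal L(A)=\sum_{t\text{ used}}\log\varsigma(\psi_t(A)).$$
Each $\psi_t$ is affine, so $\mathcal L$ is concave. Output a matrix $\widehat A$ that maximizes $\mathcal L$ over $\|A\|_F\le G$, up to additive error one.

**One step.** Condition on the past, including $x_t$ and $\mathcal S_{t+1}$. Let $\alpha_t$ be the conditional probability that both $x_t$ and $x_{t+1}$ are observed. Define
$$Z_t(A)=\sqrt{\varsigma(\psi_t(A))/\varsigma(\psi_t(A_*))}$$
if $t$ is used, and $Z_t(A)=1$ otherwise.

Whether $t$ is used depends only on the unordered pair $\{x_{t+1},x_{t+1}+g_t\}$. Given this pair, each order has probability $\varsigma(\psi_t(A_*))$, evaluated at that order. Hence $\mathbb E Z_t(A)=1-H_t(A)$, where $H_t(A)$ is an expected squared Hellinger distance between Bernoulli laws. In particular,
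$$H_t(A)\ge\tfrac12\,\mathbb E\big[\mathbb 1\{t\text{ used}\}\,\big(\varsigma(\psi_t(A))-\varsigma(\psi_t(A_*))\big)^2\big].$$

**Claim A.1.** *If $\alpha_t\ge\alpha$, then $H_t(A)\ge\Omega(\alpha^2)\min\{1,\alpha^2r\|(A-A_*)x_t\|\}^2$.*

*Proof.* Write $y=x_{t+1}$ and $g_t=g''-g'$, with independent $g',g''\sim\mathcal N(0,r^2I/2)$. The laws of $(y+g',g_t)$ and $(y,g_t)$ are within $\delta=r\sqrt d/2$ in total variation. By Jensen's inequality, conditioning on $y$, both $y+g'$ and $y+g''$ lie in $\mathcal S_{t+1}$ with probability at least $(\alpha-\delta)^2$. So $t$ is used with probability at least $\alpha^2-3\delta\ge7\alpha^2/8$.

Next, $\mathbb E|\psi_t(A_*)|\le r\sqrt d+r^2d/2\le\alpha^2/8$. Also, $\psi_t(A)-\psi_t(A_*)$ is a centered Gaussian with standard deviation $v=r\|(A-A_*)x_t\|$. Its absolute value is below $\alpha^2v/4$ with probability at most $\alpha^2/4$.

So with probability at least $\alpha^2/2$, three things hold: $t$ is used, $|\psi_t(A_*)|\le1$, and $|\psi_t(A)-\psi_t(A_*)|\ge\alpha^2v/4$. The claim follows because $\varsigma$ is increasing and $\varsigma'=\Omega(1)$ on $[-2,2]$. ∎

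**Many steps are informative.** If $|\mathcal O|\ge\beta T$, there are at least $\kappa T-1$ observed consecutive pairs. By Azuma's inequality, outside an event of probability $e^{-\Omega(\kappa^2T)}$, this implies $\sum_t\alpha_t\ge\kappa T/2$. Then at least $\kappa T/4$ steps have $\alpha_t\ge\alpha$.

Fix $A$, and let $\Delta=A-A_*$. Given the earlier states, $\|\Delta x_t\|<\kappa\|\Delta\|/16$ has probability at most $\kappa/16$. By Azuma's inequality, this happens at most $\kappa T/8$ times, except with probability $e^{-\Omega(\kappa^2T)}$. If $\|\Delta\|_F\ge\epsilon/2$, Claim A.1 now gives
$$\sum_tH_t(A)\ge T/\mathrm{poly}(d,1/\kappa,1/\epsilon). \tag{7}$$

**Conclusion.** The function $\mathcal L$ is Lipschitz with constant $\sum_t\|x_t\|\|g_t\|$, which is at most $1000TG$ with probability $0.999$. Take an $\epsilon/(1000TG)$-net of the Frobenius ball. Its size $N$ satisfies $\log N=O(d^2\log(TG/\epsilon))$. For our $T$, a union bound gives (7) simultaneously for all net points at distance at least $\epsilon/2$ from $A_*$, with failure probability at most $0.001$.

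For each $A$, the product $\prod_tZ_t(A)e^{H_t(A)}$ is a nonnegative supermartingale starting at one. So with probability $0.999$, it is at most $1000N$ at every net point.

The net point $A$ nearest to $\widehat A$ has $\mathcal L(A)\ge\mathcal L(A_*)-2$, that is, $\prod_tZ_t(A)\ge1/e$. Hence $\sum_tH_t(A)\le1+\log(1000N)$. For our $T$, this is incompatible with (7). So $\|A-A_*\|_F<\epsilon/2$, and $\|\widehat A-A_*\|_F\le\epsilon$. ∎

## B Proof of Theorem 4

We store each payload coordinate by additive secret sharing, so that one censored share hides it. The clock controls when all shares are visible together.

### B.1 The System

Let $R=2^n$. The indices range over $a\in[D]$, $i\in[n]$ and $j\in[n^2]$. The state consists of the clock $s$, *sources* $\zeta^{aij}$, *shares* $h^{ai}$, and *totals* $\bar h^a$. Define the linear forms
$$\mu^{ai}=s+\sum_j\zeta^{aij},\qquad p^a=\bar h^a-\sum_ih^{ai}.$$
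Each coordinate receives its own standard Gaussian noise. Apart from this noise, the updates are
$$s\leftarrow-\gamma s,\qquad\zeta^{aij}\leftarrow0,\qquad h^{ai}\leftarrow R\mu^{ai},\qquad\bar h^a\leftarrow(A_0p)_a+R\sum_i\mu^{ai}.$$
This defines $A_*$.

The terms containing $R$ cancel in $p$. Hence $p_t/\sqrt{n+1}$ is a payload trajectory, independent of the clock and the sources. In the coordinates $(s,\zeta,h,p)$, one sees that $\rho(A_*)=\gamma$ and $\|A_*^k\|\le2^{O(n)}\gamma^k$.

For the bounds $\sigma_i$, we use $n$ for the clock, $1$ for sources, $2Rn$ for shares, and $3Rn^2$ for totals.

### B.2 Simulation

**Claim B.1.** *Let $\zeta\sim\mathcal N(0,I_N)$, let $(f_\eta)_{\eta\in\mathbb R}$ be measurable maps, and let $E_1,\dots,E_N$ be disjoint events. Suppose that, whenever the coordinates other than $\zeta_k$ are fixed, $E_k$ is empty or of the form $\{\zeta_k<\theta\}$. Suppose also that, on $E_k$, the value $f_\eta(\zeta)$ depends on $(\zeta_k,\eta)$ only through $\zeta_k+\eta$. Then*
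$$d_{TV}(f_\eta(\zeta),f_0(\zeta))\le N|\eta|+\Pr[\text{no }E_k\text{ occurs}].$$

*Proof.* The standard normal density, multiplied by the indicator of $(-\infty,\theta)$, is a function of total variation less than one. So translating it by $\eta$ changes it by at most $|\eta|$ in $L^1$. Apply this on each $E_k$, and sum. ∎

**Lemma B.2.** *Given the circuit, the censored trajectory can be sampled in polynomial time with negligible error.*

*Proof.* The state $x_1$ is pure noise, and we sample it exactly. Condition on the clock and on the noise of all shares and totals. This fixes $p$, and the sources remain independent standard Gaussians. We modify the process in two steps, always keeping $\bar h^a=p^a+\sum_ih^{ai}$.

*Removing the noise of the shares.* For $t\ge1$, we have $h^{ai}_{t+1}=R(\mu^{ai}_t+\eta)$, where $R\eta$ is the noise of this share. The sources $(\zeta^{aij}_t)_j$ enter the observations only through their censored values and through $\sum_j\zeta^{aij}_t+\eta$.

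Apply Claim B.1, where $E_j$ says that $j$ is the first index with $\zeta^{aij}_t<-b$. Replacing $\eta$ by zero costs at most $n^2|\eta|+\Phi(b)^{n^2}$, which is negligible in expectation. After doing this for all $(a,i,t)$, we have
$$h^{ai}_{t+1}=R\mu^{ai}_t,\qquad\bar h^a_{t+1}=p^a_{t+1}+R\sum_i\mu^{ai}_t\qquad(t\ge1).$$

*Removing the payload when the clock is low.* Fix $a$, and fix $t\ge1$ with $s_t<n$. Call $(i,j)$ *invisible* if $\zeta^{aij}_t<-b$ and $\mu^{ai}_t<-2bn$, so that the source and its share are both censored. Each $i$ has an invisible pair with probability at least $\Phi(-2b-1)-\Phi(b)^{n^2}$, independently over $i$. So an invisible pair exists with probability $1-e^{-\Omega(n)}$.

Let $E_{ij}$ say that $(i,j)$ is the lexicographically first invisible pair. With the other sources fixed, this event is empty or a left half-line in $\zeta^{aij}_t$. On it, the observations depend on $\zeta^{aij}_t$ and $p^a_{t+1}$ only through $\zeta^{aij}_t+p^a_{t+1}/R$. By Claim B.1, deleting $p^a_{t+1}$ from the total costs at most $n^3|p^a_{t+1}|/R+e^{-\Omega(n)}$. This is again negligible in expectation.

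The resulting process uses $p$ only at the times $\mathcal T_1+1$. This set is safe except with negligible probability. Its first element is $1$, and $p_1$ is determined by $x_1$. Lemma 6.1 supplies the other values. ∎

### B.3 Decoding a System that Fits

Here all processes are stationary. Let $r=(s,\zeta,h/R)$, so that $(r,p)$ is an invertible linear function of the state. Under $A_*$:

- All coordinates of $r$ and $p$ have polynomial variance.
- $\mathrm{Cov}(r)\succeq I$, because the clock and sources have fresh noise, and the shares use disjoint groups of earlier sources.
- All covariances between $r$ and $p$ are at most $\mathrm{poly}(n)/R$, because they arise only from the noise of the shares.

Write $H_t=(h_t,\bar h_t)$, and note that $p_t$ is a linear function of $H_t$.

**Claim B.3.** *Under $A_*$, each of the following groups of coordinates is entirely positive, and hence uncensored, with probability at least $1/\mathrm{poly}(n)$:*

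1. *any two coordinates of $(s_0,\zeta_0,h_0)$, and the pair $(s_0,s_1)$;*
2. *$H_1$ together with any one coordinate of $(s_0,\zeta_0,h_0,\zeta_1)$;*
3. *$H_0$ together with $H_2$.*

*Proof.* Each pair in the first item has correlation $\varrho\ge-1+1/\mathrm{poly}(n)$. It is positive with probability $\arccos(-\varrho)/(2\pi)$.

Let $u=1+n\sqrt{2\log(4Dn)}$. Condition on a clock path with $s_t\ge u$. By a union bound, all $\mu^{ai}_t\ge1$ with probability at least $3/4$. In that case $H_{t+1}>0$, unless a share's noise or a coordinate of $p_{t+1}$ has magnitude at least $R/2$. The latter event has negligible probability.

For the second item, the event $\{u\le s_0\le2u,\ s_{-1}\ge-3u\}$ has inverse-polynomial probability. Indeed, $u=O(n\sqrt{\log n})$, and $s_{-1}+\gamma s_0$ is a standard Gaussian independent of $s_0$. Condition on this event, which includes $s_0>0$. A given source is positive with probability $1/2$, so this occurs jointly with all $\mu_0^{ai}\ge1$ with probability at least $1/4$. For a share $h_0^{ai}$, it suffices, up to a negligible event, that $\sum_j\zeta^{aij}_{-1}\ge3u+1$. This has inverse-polynomial probability, independently of $\zeta_0$.

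For the third item, Slepian's inequality gives $\Pr[s_{-1}\ge u,\ s_1\ge u]\ge1/\mathrm{poly}(n)$, and the sources at these two times are independent. ∎

Now let $A$ be stable, with $d_{TV}(\mathcal W(A),\mathcal W(A_*))\le\eta=1/q(d)$. Write $\approx$ for equality up to $\mathrm{poly}(n)\sqrt\eta$, where the polynomial does not depend on $q$. Let $\Gamma_0=\Gamma(A_0)$. From here on, covariances are taken under $A$.

Apply Claim 6.2 to each group in Claim B.3. Its error is relative, so it controls linear forms of polynomial variance regardless of $R$. We obtain that $\mathrm{Cov}(r_0)\succeq I/2$ has polynomial norm, and
$$\mathrm{Cov}(p_0)\approx(n+1)\Gamma_0,\qquad\mathrm{Cov}(p_2,p_0)\approx(n+1)M\Gamma_0,\qquad\mathrm{Cov}(p_1,r_0)\approx0. \tag{8}$$
We also obtain $\mathrm{Cov}(p_1,(\zeta_1,h_1/R))\approx0$ and $\mathrm{Var}(s_1+\gamma s_0)\approx1$.

One covariance is still missing, namely $\mathrm{Cov}(p_1,s_1)$. Under $A$, the variable $s_1+\gamma s_0$ is the sum of the clock's fresh noise and a linear function of $x_0$. The noise already has variance one, so the linear function has variance at most $\mathrm{poly}(n)\eta$. That noise is independent of $p_1$. Therefore
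$$\mathrm{Cov}(p_1,s_1)\approx-\gamma\,\mathrm{Cov}(p_1,s_0)\approx0 .$$
By stationarity, $\mathrm{Cov}(p_0,r_0)\approx0$. So the covariance of $(p_0,r_0)$ dominates $I/4$.

In the coordinates $(r,p)$, the dynamics of $A$ give
$$p_1=A'p_0+Cr_0+\omega,\qquad\omega\sim\mathcal N(0,(n+1)I)\ \text{ independent of }x_0,$$
where $A'$ and $C$ are explicit linear functions of $A$. Since $p_1$ has polynomial variance, $A'$ and $C$ have polynomial norm. Taking the covariance with $r_0$ gives $C\approx0$.

Now (8) gives $A'^2\approx M$ and $\Gamma_0\approx A'\Gamma_0A'^\top+I$. Substituting the last relation into itself, and comparing with (1) for $A_0$, gives $A'A'^\top\approx P$. By Corollary 4.1, $A'\approx\pm A_0$.

For a sufficiently large polynomial $q$, the signs of the first $n$ diagonal entries of $12VA'V^{-1}$ therefore spell out $\pm X_*$. Together with Lemma B.2, an efficient learner finds the satisfying input of the circuit, and NP = RP. ∎

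## C Technical Claims

### C.1 Proof of Claim 6.2

After a linear change of variables, we may assume $\Sigma=I$. Then
$$f=\log(\pi'/\pi)=\text{const}+\tfrac12x^\top(I-\Sigma'^{-1})x .$$
By Markov's inequality, $|e^f-1|\le2\eta/\alpha$ on a subset of $E$ of $\pi$-mass at least $\alpha/2$. On this subset, $|f|\le4\eta/\alpha$.

The inequality of Carbery and Wright (2001) states that a polynomial $f$ of degree at most two in a standard Gaussian vector satisfies $\Pr[|f|\le\delta\|f\|_{L^2}]=O(\sqrt\delta)$, in every dimension. Hence $\|f\|_{L^2}=O(\eta/\alpha^3)$. Since $\mathrm{Var}(f)=\frac12\|I-\Sigma'^{-1}\|_F^2$, inverting $\Sigma'^{-1}$ proves the claim. ∎

### C.2 Proof of Proposition 3.1

In both families, $\|A_*^k\|\le2^{O(n)}\gamma^k$ and $d\ge n^2$. So windows of three observations spaced $d^2$ steps apart are independent samples from $\mathcal W(A_*)$, up to negligible error.

There are $2^{O(d^3)}$ stable matrices with rational entries of bit-length at most $d$, and $A_*$ is one of them. Given $N$ candidate laws that include the true one, the minimum-distance estimator finds a candidate within total variation $\delta$, with probability $0.995$, from $O(\delta^{-2}\log N)$ independent samples (Devroye and Lugosi, 2001, Chapter 6). Apply it to the laws $\mathcal W(A)$ of these matrices. ∎

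### C.3 Diagonalizable Instances

The matrix $A_*$ of Section 6 is similar, through a matrix of bounded condition number, to the direct sum of a diagonal matrix and $N=F\mathbf X_*/12$. Since $N^2=0$, there is an orthonormal basis in which $N$ is a direct sum of zeros and blocks $\left(\begin{smallmatrix}0&\sigma\\0&0\end{smallmatrix}\right)$ with $\sigma\le1$.

Replace the upper-left entry of each such block by $2^{-n}$. The resulting matrix is diagonalizable with $\mathrm{cond}(U)=2^{O(n)}$. It has the same clock and the same spectral radius, and it is within $O(2^{-n})$ of $A_*$.

The KL divergence between the two uncensored trajectories is at most $T\,\mathrm{poly}(n)4^{-n}$, and the stationary laws also differ negligibly. So the reduction in Section 6.4 is unaffected, and Theorem 1(b) holds up to a negligible additive term. ∎
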